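# Budgeted Support Vector Clustering, Optimal to Within One Support Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

The first phase of support vector clustering trains a one-class support vector machine. Pham, Le and Dang train it by stochastic gradient descent (SGD) with a budget of $B$ support vectors, and prove convergence up to a gap that their theorem does not bound in terms of $B$. We determine how small this gap can be made. Let $C$ be the trade-off parameter, let $J^*$ be the optimal objective value, and put $k=2J^*$. For a normalized kernel and $B\ge 8k$, we give a budgeted SGD method that draws at most $T$ samples and returns a model $\hat w$ with
$$\mathbb E\,J(\hat w)\le\Big[\Big(\frac{B-1}{B-k}\Big)^2+O\Big(\frac CT\Big)\Big]J^*.$$
The method does not need to know $J^*$. We also prove that the worst-case approximation ratio of the best model supported on $B$ data points is exactly $(B^2+k-1)/(B+1-k)^2$. The limiting ratio of the method is therefore optimal to within one support vector. Its excess objective is $O(J^{*2}/B+CJ^*/T)$, compared with the standard $O(C^2/B+C^2/T)$, and we prove matching lower bounds for both terms.

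## 1. Introduction

Support vector clustering [2] finds clusters of arbitrary shape without being told their number. It first learns a kernel function whose superlevel set, the domain of novelty, encloses most of the data. It then labels the connected components of that set. Both phases evaluate the learned function many times, so their cost depends on the number of support vectors.

Pham, Le and Dang [14] carry out the first phase by SGD and remove the vector with the smallest coefficient whenever a budget $B$ is exceeded. Their main result (Theorem 7 there) is
$$\mathbb E J(\bar w_T)-J^*\le\frac{(G+H)^2(\log T+1)}{2T}+\frac{WR}{T}\sum_{t=1}^T\mathbb P(Z_t=1)\,\mathbb E[\rho_{p_t}^2]^{1/2}.\tag{1}$$
Here $R$ bounds the feature vectors, $Z_t$ indicates a removal, and $\rho_{p_t}$ is the removed coefficient divided by the step size. For $R=1$, the constants $G,H,W$ are at least of order $C$. The last term depends on the run and need not vanish as $T$ grows. Other analyses of budgeted solvers also leave an approximation error in the bound [15, 17].

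Several explicit guarantees are known. SGD with weighted averaging [11], stopped after $\min\{B,T\}$ steps, respects the budget and has error $O(C^2/B+C^2/T)$. Random removal was introduced for the perceptron in [3], and its unbiased form gives average regret $O(1/\sqrt B)$ [18]. The stochastic batch perceptron [7] yields a $B$-term model with relative error $O(\|w^*\|/\sqrt B)$, but it scans the whole dataset at every step. Bounds that exploit eigenvalue decay [8, 12] concern a different question, since we make no spectral assumption.

Sharp sparsity bounds come from the theory of coresets. Bădoiu and Clarkson [1] found the optimal coreset size for enclosing balls. Following Clarkson [5], Gärtner and Jaggi [9] obtained asymptotically tight bounds for polytope distance. These apply to hard margins and, by a standard reduction, to the squared hinge loss. That reduction does not cover the hinge loss used in [14], and the algorithms search the full dataset for the worst violator.

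The contributions of this paper are as follows.

- We give a budget maintenance strategy under which SGD has error $O(J^{*2}/B+CJ^*/T)$. This removes both the logarithm and the run-dependent gap from (1). Compared with stopped SGD, the budget sufficient for a given accuracy falls by a factor of order $(C/J^*)^2$, and the number of samples by a factor of order $C/J^*$.
- We find the exact worst-case approximation ratio of $B$-term models for the hinge loss. A rule for selecting the output lets our method attain this ratio to within one support vector, with relative remainder $O(C/T)$.
- We show that both terms of the rate are necessary, already for the Gaussian kernel.

Section 2 recalls the optimization problem. Section 3 presents the method and its convergence analysis, and Section 4 proves optimality. All proofs are in the appendices.

## 2. Large margin one-class support vector machine

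Let $x_1,\dots,x_N$ be the data and let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel. Write $\phi_i=\phi(x_i)$ and $(y)_+=\max\{0,y\}$. The objective in [14] is
$$J(w)=\tfrac12\|w\|^2+CL(w),\qquad L(w)=\frac1N\sum_{i=1}^N\big(1-\langle w,\phi_i\rangle\big)_+ .$$
Let $w^*$ be its minimizer, and set
$$J^*=J(w^*),\qquad k=2J^*=\|w^*\|^2+2CL(w^*).$$

**Normalization.** We assume $\|\phi(x)\|\le1$. For a general bound $R$, replace $\phi,w,C,J$ by $\phi/R,\ Rw,\ CR^2,\ R^2J$.

We also assume $C\ge1$. If $C<1$, then $w^*$ is $C$ times the mean of the $\phi_i$, and the domain of novelty $\{x:\langle w^*,\phi(x)\rangle\ge1\}$ is empty. In that case $C$ times a mean of $\min\{B,T\}$ samples has expected error at most $C^2/(2\min\{B,T\})$.

Under these assumptions $J(w)\ge\frac12\|w\|^2+(1-\|w\|)_+\ge\frac12$ and $J(0)=C$. Hence
$$1\le k\le 2C .$$

**The size of $J^*$.** By the usual duality for support vector machines [6],
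$$J^*=\max_{0\le\alpha_i\le C/N}\ \sum_i\alpha_i-\tfrac12\Big\|\sum_i\alpha_i\phi_i\Big\|^2.\tag{2}$$
Consider the Gaussian kernel $K(x,x')=e^{-\gamma\|x-x'\|^2}$. Suppose that $m$ balls of radius $r$ cover all but a fraction $\varepsilon$ of the data. Then
$$J^*\le\tfrac12\,m\,e^{2\gamma r^2}+\varepsilon C.$$
To see this, assign each covered point to one ball and drop from (2) all kernel entries other than those within a ball. A ball of total weight $A$ contributes at most $A-\frac12A^2e^{-2\gamma r^2}$, by projection onto the feature vector of its center. The uncovered points contribute at most $\varepsilon C$. Thus $J^*$ is controlled by a covering number of the data and can be far smaller than $C$.

## 3. Budgeted stochastic gradient descent with a reservoir

### 3.1. Budget maintenance strategy

The gap in (1) cannot be removed by a better analysis of the same removal rule. Take $N\gg T^2$ nearly identical points of unit norm, so that $J^*\approx\frac12$. With probability close to one, no index is drawn twice. After $t$ steps every stored coefficient then equals $C/t$, so the model has norm at most $BC/t$. Its objective is at least $C/2$ for all $t\ge2BC$.

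We instead keep $B$ slots of equal weight and store their total weight $s_t$ separately. A sample that violates the margin overwrites each slot independently, with a probability that makes the step unbiased. This is weighted reservoir sampling [4, 16], and it follows the principle of unbiased removal in [18]. We then enlarge the model by a factor chosen to cancel the variance of the step. The step sizes and averaging weights are shifted versions of those in [11]:
$$\beta=1-\frac1B,\qquad \eta_t=\frac2{t+8C-1},\qquad a_t=C\eta_t\le\frac14 .$$

**Algorithm 1 (reservoir SGD).** Set $s_1=0$ and $v_1=\dots=v_B=0$. For $t=1,2,\dots$ do the following.

1. Call round $t$ *saturated* if $s_t+a_t>B/2$. Put
$$\lambda_t=1-\frac{s_t}B-\frac{a_t}2,\qquad \theta_t=\begin{cases}\lambda_t-\frac18&\text{if round $t$ is saturated},\\ \lambda_t&\text{otherwise.}\end{cases}$$
2. Form $u_t=\frac1B\sum_jv_j$ and $z_t=s_tu_t$. The current model is $w_t=\beta z_t/\theta_t$.
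3. Draw $n_t$ uniformly from $\{1,\dots,N\}$. Let $I_t=1$ if $\langle w_t,\phi_{n_t}\rangle<1$, and $I_t=0$ otherwise.
4. If $I_t=1$, overwrite each $v_j$ by $\phi_{n_t}$ independently with probability $a_t/(s_t+a_t)$.
5. Put $\sigma_t=\min\{s_t+a_tI_t,\ B/2\}$ and $s_{t+1}=(1-\eta_{t+1})\sigma_t$.

Each slot is stored as a data point, and a round costs $B$ kernel evaluations. All coefficients are nonnegative. The fixed-point map used for clustering assignment in [14] therefore returns a convex combination of at most $B$ data points.

### 3.2. Selecting the output

For a horizon $T$, let $\pi_1,\dots,\pi_T$ be probabilities proportional to $t+8C-2$. Let $\tau\sim\pi$ be independent of the run, and put $\bar w_T=\sum_t\pi_tw_t$. The model $w_\tau$ respects the budget. It is obtained by drawing $\tau$ in advance and stopping after $\tau-1$ samples.

This model already has the optimal rate. The sharp constant needs an additional acceptance test.

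**Algorithm 2 (output selection).** For $j=1,2,\dots$, run Algorithm 1 afresh with horizon
$$T_j=\Big\lfloor\frac{T}{j(j+1)}\Big\rfloor+1$$
to obtain $w_\tau$ and $\theta_\tau$. With probability $\theta_\tau^2$, stop and return $\hat w=w_\tau$.

The trials draw at most $\sum_jT/(j(j+1))=T$ samples in total, and only one reservoir is held at a time. Once $T_j=1$, all remaining trials produce $w_1=0$, which can be returned immediately.

### 3.3. Convergence analysis

Throughout this subsection $B\ge8k$, so in particular $B\ge8$. Let $y_0=0$ and $y_t=\sigma_tu_{t+1}$, so that $z_t=(1-\eta_t)y_{t-1}$. We write $\mathbb E_t$ for expectation given the history before $n_t$ is drawn.

Lemmas 1 and 2 describe one round. Lemma 3 bounds the total weight. It is an analogue, in expectation, of the dual bound for cyclic SGD observed in [13]. Lemma 4 sums over rounds, and Theorem 5 is the main result.

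**Lemma 1.** *For all $t$ we have $\frac14\le\theta_t\le\beta$. In a saturated round, $\lambda_t\le\frac12$.*

**Lemma 2.** *For all $t$,*
$$\mathbb E_t\|y_t-w^*\|^2\le\|z_t-w^*\|^2+2a_t\big(L(w^*)-\theta_tL(w_t)\big).$$

**Lemma 3.** *For all $t$,*
$$\mathbb E s_t\le CL(w^*)+\mathbb E\langle w^*,z_t\rangle\le J^*+\tfrac12\mathbb E\|z_t\|^2 .$$

**Lemma 4.** *Let $\delta=4C/T$. Then $\mathbb E a_\tau\le\delta$, $\ \mathbb E s_\tau\le2k$, and*
$$\mathbb E\Big[\tfrac12\|z_\tau\|^2+\theta_\tau CL(w_\tau)\Big]\le(1+\delta)J^*.$$

**Theorem 5.** *Let $\|\phi(x)\|\le1$, $C\ge1$, $k=2J^*$ and $B\ge8k$. For every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E J(\bar w_T)-J^*\le\mathbb E J(w_\tau)-J^*\le\frac{16k(k-1)}B+\frac{68kC}T.\tag{3}$$
*Algorithm 2 draws at most $T$ samples and returns a model with at most $B$ support vectors such that*
$$\mathbb E J(\hat w)\le\Big[\Big(\frac{B-1}{B-k}\Big)^2+\frac{600\,C}T\Big]J^*.\tag{4}$$

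Since $k\le2C$, the bound (3) is never of larger order than $C^2/B+C^2/T$. In the excluded range $B<8k$ we have $C^2/B>C/16$, so there the standard bound is of no smaller order than the error of the zero model. A relative error $\varepsilon\le1$ is reached with $O(J^*/\varepsilon)$ support vectors and $O(C/\varepsilon)$ samples, regardless of $N$ and the dimension.

The proof uses nothing about the $\phi_i$ except their norms. It therefore also covers the two-class machine without offset, after multiplying each $\phi_i$ by its label.

## 4. Optimality

Let $J_B$ be the least value of $J$ over linear combinations, with arbitrary real coefficients, of at most $B$ of the vectors $\phi_i$. No removal or projection strategy can go below $J_B$, whatever its running time. Define
$$\Gamma_B(k)=\frac{B^2+k-1}{(B+1-k)^2},\qquad 1\le k<B+1 .$$

**Theorem 6.** *Let $B\ge1$. Every instance with $C\ge1$ and $k=2J^*<B+1$ satisfies*
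$$J_B\le\Gamma_B(k)\,J^*.$$
*Conversely, for every $k\in[1,B+1)$ there is a dataset for the Gaussian kernel on which $2J^*=k$ and $J_B=\Gamma_B(k)J^*$ for all sufficiently large $C$.*

The proof borrows from [1] the exchange step, which adds one point and drops one, and the regular simplex as the extremal example. To handle the hinge loss, we randomize the exchange according to a subgradient and pass to a stationary distribution.

The ratio $\Gamma_B(k)$ diverges as $k\uparrow B+1$. A condition of the form $B\gtrsim k$ is therefore necessary for any ratio independent of $C$. Moreover,
$$\Big(\frac{B-1}{B-k}\Big)^2\le\frac{(B-1)^2+k-1}{(B-k)^2}=\Gamma_{B-1}(k).$$
Thus, as $T\to\infty$, the worst-case ratio of Algorithm 2 with budget $B$ is no larger than that of exhaustive search with budget $B-1$.

The next theorem shows that the rate is optimal even when $C$ is not large.

**Theorem 7.** *Consider the Gaussian kernel, and let $2\le k\le C$.*

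*(a) If $B\ge k$, there is a dataset with $2J^*=k$ and $J_B-J^*\ge k(k-1)/(8B)$.*

*(b) Let $T\ge k$. For every algorithm that sees only $T$ uniform draws from the data and returns any vector $w$ in the feature space, there is a dataset with $2J^*\le k$ and $\mathbb EJ(w)-J^*\ge kC/(100T)$.*

Suppose $2\le k\le C$, $B\ge8k$ and $T\ge k$. Theorems 5 and 7 show that, with $T$ draws and $B$ support vectors taken from the data, the minimax error over instances with $2J^*\le k$ is
$$\Theta\Big(\frac{k^2}B+\frac{kC}T\Big).$$
When $k$ is of order $C$, the second term is the familiar rate for strongly convex stochastic optimization [10].

## 5. Conclusion

The worst-case cost of a support vector budget is an explicit function of the budget and the optimal objective value. Reservoir maintenance attains this cost to within one support vector, at the optimal rate in the number of samples and with $B$ kernel evaluations per round.

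The algorithmic guarantees hold in expectation. The constants in (3), in the $C/T$ term of (4), and in the condition $B\ge8k$ have not been optimized. The lower bounds on the budget concern support vectors taken from the data, and do not address merging strategies that create new points.

## References

[1] M. Bădoiu, K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry* 40, 2008.

[2] A. Ben-Hur, D. Horn, H. T. Siegelmann, V. Vapnik. Support vector clustering. *JMLR* 2, 2001.

[3] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Tracking the best hyperplane with a simple budget perceptron. *Machine Learning* 69, 2007.

[4] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika* 69, 1982.

[5] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms* 6, 2010.

[6] C. Cortes, V. Vapnik. Support-vector networks. *Machine Learning* 20, 1995.

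[7] A. Cotter, S. Shalev-Shwartz, N. Srebro. The kernelized stochastic batch perceptron. ICML, 2012.

[8] A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco. The Nyström method for convex loss functions. arXiv:2006.10016.

[9] B. Gärtner, M. Jaggi. Coresets for polytope distance. SoCG, 2009.

[10] E. Hazan, S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR* 15, 2014.

[11] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[12] J. Li, S. Liao. Improved kernel alignment regret bound for online kernel learning. AAAI, 2023.

[13] C. Panagiotakopoulos, P. Tsampouka. The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383.

[14] T. Pham, T. Le, H. Dang. Scalable support vector clustering using budget. arXiv:1709.06444.

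[15] S. Qaadan, M. Schüler, T. Glasmachers. Dual SVM training on a budget. arXiv:1806.10182.

[16] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software* 11, 1985.

[17] Z. Wang, K. Crammer, S. Vucetic. Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. *JMLR* 13, 2012.

[18] P. Zhao, J. Wang, P. Wu, R. Jin, S. C. H. Hoi. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. ICML, 2012.

## Appendix A. Proofs for the convergence analysis

**Proof of Lemma 1.** Since $s_t\le B/2$ and $a_t\le\frac14$, we have $\theta_t\ge1-\frac12-\frac18-\frac18=\frac14$. In a saturated round, $\lambda_t<\frac12+\frac{a_t}B-\frac{a_t}2\le\frac12$.

We next show by induction that $1-s_t\le4a_t$. This holds for $t=1$ because $a_1=\frac14$. If it holds at time $t$, then $1-\sigma_t\le3a_t$, by the following three cases.

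- If the round is saturated, then $\sigma_t\ge s_t>B/2-\frac14\ge1$.
- If it is unsaturated and $I_t=1$, then $1-\sigma_t=1-s_t-a_t\le3a_t$.
- If it is unsaturated and $I_t=0$, then $1\le\langle w_t,\phi_{n_t}\rangle\le\beta s_t/\lambda_t$. This rearranges to $\sigma_t=s_t\ge1-a_t/2$.

The step sizes satisfy $(1-\eta_{t+1})a_t\le a_{t+1}$, and $\eta_{t+1}\le a_{t+1}$ because $C\ge1$. Hence
$$1-s_{t+1}=\eta_{t+1}+(1-\eta_{t+1})(1-\sigma_t)\le4a_{t+1},$$
which completes the induction. Finally, since $B\ge8$,
$$\theta_t\le\lambda_t\le1-\frac{1-4a_t}B-\frac{a_t}2\le\beta.\qquad\square$$

**Proof of Lemma 2.** Condition on the history and on $\phi=\phi_{n_t}$, and drop the index $t$. It suffices to prove
$$\mathbb E\|y-w^*\|^2\le\|z-w^*\|^2+2a\Big[(1-\langle w^*,\phi\rangle)_+-\theta\,(1-\langle w,\phi\rangle)_+\Big]\tag{5}$$
and then average over $n_t$. If $I=0$, then $y=z$ and the last hinge term is zero, so (5) holds.

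Suppose $I=1$. Let $\tilde y$ be $s+a$ times the mean of the slots after step 4. Then $\mathbb E\tilde y=z+a\phi$. The slots are overwritten independently, so
$$\mathbb E\|\tilde y-\mathbb E\tilde y\|^2=\frac{as}{B^2}\sum_j\|\phi-v_j\|^2\le\frac{2a}B\big(s-\langle z,\phi\rangle\big).$$
It follows that
$$\begin{aligned}\mathbb E\|\tilde y-w^*\|^2&\le\|z-w^*\|^2+2a\Big[\beta\langle z,\phi\rangle+\frac sB+\frac a2-\langle w^*,\phi\rangle\Big]\\&=\|z-w^*\|^2+2a\Big[\theta\langle w,\phi\rangle-\lambda+1-\langle w^*,\phi\rangle\Big].\end{aligned}\tag{6}$$
In an unsaturated round, $y=\tilde y$ and $\lambda=\theta$, so (6) implies (5).

In a saturated round, $y=c\tilde y$ with $c=B/(2(s+a))$. Since $s\le B/2<s+a$, we have $0\le1-c\le2a/B$. By convexity and $\|w^*\|^2\le k\le B/8$,
$$\|y-w^*\|^2\le c\|\tilde y-w^*\|^2+(1-c)\|w^*\|^2\le\|\tilde y-w^*\|^2+2a\cdot\tfrac18 .$$
Together with (6) and $\lambda-\frac18=\theta$, this gives (5). $\square$

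**Proof of Lemma 3.** With the slots as they stand at the start of round $t$, put
$$e_t=\frac{s_t}B\sum_j\big(1-\langle w^*,v_j\rangle\big)_+ .$$
Overwriting the slots and raising the weight to $s_t+a_tI_t$ adds $a_tI_t(1-\langle w^*,\phi_{n_t}\rangle)_+$ to this quantity in conditional expectation. Capping the weight at $B/2$ cannot increase it. Therefore
$$\mathbb Ee_{t+1}\le(1-\eta_{t+1})\big(\mathbb Ee_t+\eta_tCL(w^*)\big).$$
As $e_1=0$, induction gives $\mathbb Ee_t\le(1-\eta_t)CL(w^*)$. The first inequality of the lemma follows from $s_t-\langle w^*,z_t\rangle\le e_t$. The second follows from $\langle w^*,z_t\rangle\le\frac12\|w^*\|^2+\frac12\|z_t\|^2$. $\square$

**Proof of Lemma 4.** Let $D_t=\mathbb E\|y_t-w^*\|^2$. Since $z_t=(1-\eta_t)y_{t-1}$,
$$\begin{aligned}\|z_t-w^*\|^2&=(1-\eta_t)\|y_{t-1}-w^*\|^2+\eta_t\|w^*\|^2-\eta_t(1-\eta_t)\|y_{t-1}\|^2\\&\le(1-\eta_t)\|y_{t-1}-w^*\|^2+\eta_t\big(\|w^*\|^2-\|z_t\|^2\big).\end{aligned}\tag{7}$$
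Combining this with Lemma 2 gives
$$D_t\le(1-\eta_t)D_{t-1}+2\eta_t\Big(J^*-\mathbb E\big[\tfrac12\|z_t\|^2+\theta_tCL(w_t)\big]\Big).\tag{8}$$

Put $t_0=8C-2$, $c_t=t+t_0$ and $A_t=c_t(c_t+1)/2$. Then $A_t\eta_t=c_t$ and $A_t(1-\eta_t)=A_{t-1}$. Also
$$S:=\sum_{t=1}^Tc_t=\frac{T(T+2t_0+1)}2\ge\max\Big\{T(t_0+1),\frac{T^2}2\Big\}.$$
Multiply (8) by $A_t$, sum over $t\le T$, and use $D_0=\|w^*\|^2\le2J^*$. This yields
$$\mathbb E\big[\tfrac12\|z_\tau\|^2+\theta_\tau CL(w_\tau)\big]\le J^*+\frac{A_0D_0}{2S}\le\Big(1+\frac{t_0}{2T}\Big)J^*\le(1+\delta)J^*.$$
Since $c_t\eta_t\le2$, we also have $\mathbb Ea_\tau\le2CT/S\le\delta$.

Finally, (8) gives $D_t\le k$ by induction, and (7) then gives $\mathbb E\|z_t-w^*\|^2\le k$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb Es_t\le CL(w^*)+\|w^*\|^2+\|w^*\|\sqrt k\le2k.\qquad\square$$

**Proof of Theorem 5.** We drop the index $\tau$ and set $X=\mathbb E[\theta\,CL(w)]\ge0$.

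*Step 1: the weighted objective.* Since $\theta w=\beta z$ and $\theta\le\beta$, Lemma 4 gives
$$\mathbb E[\theta^2J(w)]\le\tfrac12\beta^2\mathbb E\|z\|^2+\beta X\le\beta^2(1+\delta)J^*+(\beta-\beta^2)X\le\beta^2J^*+\frac{\beta X}B+\delta J^*.\tag{9}$$

*Step 2: the mean weight.* Lemmas 3 and 4 give $\mathbb Es\le k+\delta J^*-X$. Using $J^*/B\le\frac1{16}$ and $\mathbb Ea\le\delta$, we obtain
$$\mathbb E\lambda\ge1-\frac kB+\frac XB-\frac9{16}\delta .$$
For every $p\in[\frac78,1]$ we have the pointwise bound
$$\theta^2\ge2p\lambda-p^2.\tag{10}$$
In an unsaturated round, this says $(\lambda-p)^2\ge0$. In a saturated round $\lambda\le\frac12$, so
$$\theta^2=\lambda^2-\frac\lambda4+\frac1{64}\ge\lambda^2-\frac7{64}\ge\lambda^2-(p-\lambda)^2.$$
Taking expectations in (10) and using $2J^*\ge1$ gives
$$J^*\,\mathbb E\theta^2\ge\Big(2p\Big(1-\frac kB\Big)-p^2\Big)J^*+\frac{pX}B-\frac98\,p\,\delta J^*.\tag{11}$$

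*Step 3: proof of (3).* Subtract (11), with $p=\beta$, from (9). The terms in $X$ cancel, leaving
$$\mathbb E\big[\theta^2(J(w)-J^*)\big]\le\frac{2\beta(k-1)J^*}B+\frac{17}8\delta J^*\le\frac{k(k-1)}B+\frac{17kC}{4T}.$$
Since $J(w)\ge J^*$ and $\theta^2\ge\frac1{16}$, the second inequality in (3) follows. The first is Jensen's inequality.

*Step 4: proof of (4).* Take $p=1-k/B\in[\frac78,\beta]$, and put $\Lambda=\beta^2/p^2=\big(\frac{B-1}{B-k}\big)^2$. Then $\beta\le\Lambda p\le\frac87$. Multiplying (11) by $\Lambda$ gives
$$\Lambda J^*\,\mathbb E\theta^2\ge\beta^2J^*+\frac{\beta X}B-\frac97\delta J^*.$$
Subtracting this from (9), we obtain for every horizon $T$
$$\mathbb E\big[\theta^2(J(w)-\Lambda J^*)\big]\le\frac{16}7\delta J^*\le\frac{10\,CJ^*}T.\tag{12}$$

For every horizon we also have $\mathbb E\lambda\ge1-\frac{2k}B-\frac18\ge\frac58$, by Lemma 4. Hence (10) with $p=\frac78$ shows that each trial of Algorithm 2 is accepted with probability at least $q=\frac{21}{64}$.

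Trial $j$ is thus reached with probability at most $(1-q)^{j-1}$, and its randomness is independent of that event. Apply (12) to each trial and use $T_j\ge T/(j(j+1))$:
$$\mathbb EJ(\hat w)-\Lambda J^*\le\frac{10\,CJ^*}T\sum_{j\ge1}j(j+1)(1-q)^{j-1}=\frac{20}{q^3}\cdot\frac{CJ^*}T\le\frac{600\,CJ^*}T.\qquad\square$$

## Appendix B. Proofs of optimality

**Proof of Theorem 6, upper bound.** For a tuple in $\{1,\dots,N\}^B$, let $u$ be the mean of its feature vectors. Let $g$ be the minimum of $J(\alpha u)$ over all tuples and all $\alpha\ge0$. Since $J_B\le g$, it suffices to prove $2g\le k\Gamma_B(k)$.

*Step 1: line search.* Fix a tuple, and let $\alpha\ge0$ minimize $J(\alpha u)$. By first-order optimality, there are $\xi_i\in[0,1]$ with $\xi_i=1$ when $\alpha\langle u,\phi_i\rangle<1$ and $\xi_i=0$ when $\alpha\langle u,\phi_i\rangle>1$, such that $\alpha$ also minimizes
$$\alpha'\mapsto\tfrac12\alpha'^2\|u\|^2+\frac CN\sum_i\xi_i\big(1-\alpha'\langle u,\phi_i\rangle\big)\quad\text{on }[0,\infty).\tag{13}$$
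The minimum value of (13) is $J(\alpha u)\ge g$.

Let $P=\frac CN\sum_i\xi_i$. We claim that $P\ge1$. If $\alpha\|u\|<1$, then every $\xi_i=1$ and $P=C\ge1$. Otherwise $\alpha>0$, so $\alpha\|u\|^2=\frac CN\sum_i\xi_i\langle u,\phi_i\rangle\le P\|u\|$, and $P\ge\alpha\|u\|\ge1$.

Put $r=1/P\in(0,1]$, and define probabilities $q_i=Cr\xi_i/N$. Let $m=\sum_iq_i\langle u,\phi_i\rangle$. Evaluating (13) at $\alpha'=\mu P$ gives
$$2gr^2\le2r-\big(2\mu m-\mu^2\|u\|^2\big)\qquad\text{for all }\mu\ge0.\tag{14}$$
Since $q_i\le Cr/N$, we also have
$$\sum_iq_i\langle w^*,\phi_i\rangle\ge1-r\,CL(w^*).\tag{15}$$

*Step 2: a stationary exchange.* Define a Markov chain on tuples as follows. Draw $i$ from the distribution $q$ of the current tuple, append it, and delete one of the $B+1$ entries uniformly at random. The chain is finite, so it has a stationary distribution. All expectations below refer to one step in stationarity. Set
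$$\bar u=\frac{Bu+\phi_i}{B+1},\qquad\nu=\mathbb E\|\bar u\|^2,\qquad d=\mathbb E\|\phi_i\|^2\le1,\qquad\bar r=\mathbb Er\in(0,1].$$

Given the $B+1$ entries, the new mean has expectation $\bar u$. Stationarity therefore gives $\mathbb Eu=\mathbb E\bar u=\mathbb E\phi_i$. By the same argument, the average squared norm of the $B+1$ entries has expectation $d$.

If $\phi'$ is the deleted vector, the new mean is $\bar u+(\bar u-\phi')/B$. Hence
$$\mathbb E\|u\|^2=\nu+\frac{d-\nu}{B^2}\le\frac{(B^2-1)\nu+1}{B^2}.$$
Substituting the equality into $(B+1)^2\nu=B^2\,\mathbb E\|u\|^2+2B\,\mathbb Em+d$ gives
$$\mathbb Em=\frac{(B+1)\nu-d}B\ge\frac{(B+1)\nu-1}B.$$
Now average (14), use $\mathbb Er^2\ge\bar r^2$, and optimize over $\mu$. We obtain
$$2g\bar r^2\le2\bar r-\psi(\nu),\tag{16}$$
where
$$\psi(\nu)=\sup_{\mu\ge0}\Big[2\mu\frac{(B+1)\nu-1}B-\mu^2\frac{(B^2-1)\nu+1}{B^2}\Big]=\frac{\big((B+1)\nu-1\big)_+^2}{(B^2-1)\nu+1}.$$

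As a supremum of affine functions, $\psi$ is convex. It is nonnegative with $\psi(0)=0$ and $\psi(1)=1$, so it is nondecreasing and satisfies $\psi(\nu)\le\nu$ on $[0,1]$. Put $\nu_0=1/k$ and $\psi_0=\psi(\nu_0)$. Then $0<\psi_0\le\nu_0$ and $1/\psi_0=k\Gamma_B(k)$.

*Step 3: comparison with $w^*$.* Let $\rho=\max\{\bar r,\nu_0\}$. By (15), $\mathbb E\langle w^*,\bar u\rangle\ge1-\rho\,CL(w^*)$. Hence $0\le\mathbb E\|\bar u-\rho w^*\|^2\le\nu-2\rho+k\rho^2$, that is,
$$\nu\ge\nu_0-k(\rho-\nu_0)^2.$$
We claim that
$$\psi(\nu)\ge\psi_0-\frac{(\bar r-\psi_0)^2}{\psi_0}=2\bar r-\frac{\bar r^2}{\psi_0}.\tag{17}$$
If $\bar r\le\nu_0$, then $\nu\ge\nu_0$ and (17) is immediate.

Otherwise $\nu_0<\bar r\le1$. Let $h=(1-\psi_0)/(1-\nu_0)\ge1$. By convexity, $\psi$ is $h$-Lipschitz on $[0,\nu_0]$, so
$$\psi(\nu)\ge\psi_0-hk(\bar r-\nu_0)^2.$$
Moreover, $\bar r-\psi_0=h(1-\nu_0)-(1-\bar r)\ge h(\bar r-\nu_0)$. Since $h\le h^2$ and $k\le1/\psi_0$, inequality (17) follows.

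Combining (16) and (17) gives $2g\le1/\psi_0=k\Gamma_B(k)$. $\square$

**The simplex instance.** Let $N\ge2$ and $1\le k<N$. Place the data at the vertices of a regular simplex, scaled so that the Gaussian kernel between any two vertices equals
$$c=\frac{N/k-1}{N-1}\in(0,1].$$
For $k=1$ the points coincide. The vector $\frac kN\sum_i\phi_i$ has inner product $1$ with every $\phi_i$, and its squared norm is $k$. For $C\ge k$ its coefficients are feasible in (2), and the primal and dual values both equal $k/2$. Hence this vector is $w^*$, and $2J^*=k$.

**Proof of Theorem 6, equality.** Take the simplex instance with $N=B+1$. A model with $B$ support vectors omits a vertex. By convexity and symmetry, the best model on the other $B$ vertices is $\alpha u$, where $u$ is their mean and $\alpha\in\mathbb R$. We have
$$c=\frac{(B+1)\nu_0-1}B,\qquad\|u\|^2=\frac{1+(B-1)c}B=\frac{(B^2-1)\nu_0+1}{B^2},$$
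so $\|u\|^2/c^2=k\Gamma_B(k)$. Keeping only the loss of the omitted vertex,
$$J(\alpha u)\ge\tfrac12\alpha^2\|u\|^2+\frac CN(1-\alpha c)_+ .$$
For $C\ge N\|u\|^2/c^2$, the right side is minimized at $\alpha=1/c$. Its value there is $\|u\|^2/(2c^2)=\Gamma_B(k)J^*$. $\square$

**Proof of Theorem 7.** (a) Take the simplex instance with $N=2B$. The smallest eigenvalue of its Gram matrix is $1-c\ge1-1/k$. The coefficient vector of a $B$-term model $w$ differs from that of $w^*$ by $k/(2B)$ in at least $B$ coordinates. By strong convexity,
$$J(w)-J^*\ge\tfrac12\|w-w^*\|^2\ge\frac12\Big(1-\frac1k\Big)B\Big(\frac k{2B}\Big)^2=\frac{k(k-1)}{8B}.$$

(b) Put $N=2T$, $b=C/N$ and $m=\lfloor(k-1)/\min\{1,2b\}\rfloor$. The assumptions on $k$, $C$ and $T$ give
$$\frac k{8\min\{1,b\}}\le m\le T.$$
On the real line, fix one main site and $m$ disjoint pools of $M$ further sites each. Space all sites so widely that their Gram matrix has norm at most $1+\varepsilon$. The dataset consists of $N-m$ copies of the main site and one point from each pool, chosen uniformly and independently.

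For a model $w$, let $f$ be the vector of its values at all sites, and define $F(f)=\frac12\|f\|_2^2+CL(w)$. This depends on $w$ only through $f$. Since $\|f\|_2^2\le(1+\varepsilon)\|w\|^2$, we have $F(f)\le(1+\varepsilon)J(w)$.

The function $F$ is separable over sites. Its minimum is $F^*=\omega((N-m)b)+m\,\omega(b)$, where
$$\omega(b)=\min_y\big[\tfrac12y^2+b(1-y)_+\big]=\begin{cases}b-b^2/2,&b\le1,\\ 1/2,&b>1.\end{cases}$$
Dropping from (2) the nonnegative kernel entries between distinct sites shows that $J^*\le F^*$. Also $F^*\le\frac12+m\min\{b,\frac12\}\le k/2$. Thus every dataset in the family has $2J^*\le k$.

The difference $F(f)-F^*$ is a sum of nonnegative terms, one for the main site and one for each pool. The data point of a given pool is never drawn with probability $(1-\frac1{2T})^T\ge\frac12$. Conditional on this event, its position in the pool is uniform and independent of $f$. The conditional mean of that pool's term is therefore at least
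$$\min_{f\in\mathbb R^M}\sum_{j=1}^M\Big[\tfrac12f_j^2+\frac bM(1-f_j)\Big]-\omega(b)=b-\omega(b)-\frac{b^2}{2M}\ge\frac b2\min\{1,b\}-\frac{b^2}{2M}.$$
For large $M$ this is positive, and summing over the pools gives
$$\mathbb E[F(f)-F^*]\ge\frac{kb}{32}-\frac{mb^2}{4M}=\frac{kC}{64T}-\frac{mb^2}{4M}.$$

Finally,
$$J(w)-J^*\ge\frac{F(f)-F^*}{1+\varepsilon}-\frac{\varepsilon k}2 .$$
For $M$ large and $\varepsilon$ small, the expected error averaged over the family is at least $kC/(100T)$. Some dataset in the family therefore has at least this error. $\square$
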